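# A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE FOR THE SEQUENTIAL SUBSPACE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager proved that the sequential subspace method (SSM) for minimizing a quadratic over a sphere is locally quadratically convergent when each subspace contains the sequential quadratic programming (SQP) iterate, provided that either the optimal Lagrangian Hessian is positive definite or the problem has more than one solution. A short, self-contained proof of this theorem is given, with explicit constants. The SQP iterate is shown to lie in a subspace on which the SQP system is nonsingular, and one inner product then bounds its error in both cases. A two-dimensional example shows that the estimate can fail in the remaining case, where the Hessian is singular and the solution is unique.

**Key words.** trust region subproblem, sequential subspace method, sequential quadratic programming, hard case, quadratic convergence

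**AMS subject classifications.** 90C20, 90C55, 65K05

## 1. Introduction.

We study the local convergence of a method for the problem

$$\text{minimize } f(x)=x^{\mathsf T}Ax-2b^{\mathsf T}x\quad\text{subject to } \|x\|=r. \tag{1.1}$$

Here $A$ is a real symmetric matrix of order $n$, $b\in\mathbf R^n$, $r>0$, and the norm is Euclidean. The sequential subspace method (SSM) of Hager [2] solves (1.1) over a succession of small subspaces. His main result [2, Theorem 3.1] gives local quadratic convergence when each subspace contains the sequential quadratic programming (SQP) iterate. It covers nondegenerate problems, where the optimal Lagrangian Hessian is positive definite, and degenerate problems with more than one solution.

The proof in [2], the only one known to us, has three branches. Nondegenerate problems are treated with the convergence theorem for Newton's method. For degenerate problems with an inexact multiplier, the SQP system is solved in an eigenvector basis, and the multiplier step and two groups of components are expanded separately. For degenerate problems with the exact multiplier, the pseudoinverse solution is computed.

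Global convergence of SSM, for suitable subspaces, was later established by Hager and Park [3], and Chen, Cheng, and Holtz [1] extend the method to Stiefel manifolds. The local question is delicate because solutions need not be isolated. Rebjock and Boumal [5] show that a Newton step can move far from a set of nonisolated minimizers. Zeng [9] obtains quadratic convergence to certain nonisolated solutions, but for a modified step in which the rank of the Jacobian is truncated.

Our proof replaces the three branches by one estimate. Let $H$ be the optimal Lagrangian Hessian, and let $x^*$ be a solution nearest the current iterate. We show that the current iterate and the SQP iterate both lie in $\operatorname{range}(H)+\operatorname{span}(x^*)$, and that $H$ is uniformly positive definite on the tangent vectors in this space. After $x^*$ is rescaled, the error in the SQP iterate is such a tangent vector, so multiplying the SQP equation by the error bounds it. The multiplier step drops out, and neither an eigenvector expansion nor a convergence theorem for Newton's method is needed.

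Several ingredients are borrowed. The identity (2.1), the comparison of the new iterate with the normalized SQP iterate, and the final multiplier estimate are used as in [2]. The quadratic growth bound (2.5) is known apart from its constant: see Jiang and Li [4], who also describe the nearest solution, and Wu and Xia [8] for local bounds on general quadrics. Here it comes from the same inequality that controls the SQP step. Scaling the solution so that the exact correction is perpendicular to the iterate is familiar from the Jacobi–Davidson method of Sleijpen and Van der Vorst [6], and multiplying an error equation by the error is the usual energy argument.

## 2. The solution set.

We first recall the classical optimality conditions (see Sorensen [7]), along with their derivation. If $x^*$ solves (1.1), the Lagrange multiplier rule gives a scalar $\mu^*$ such that

$$Hx^*=b,\quad\text{where } H=A+\mu^*I.$$

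Substituting for $A$ and $b$ in $f$, we find that

$$f(x)-f(x^*)=(x-x^*)^{\mathsf T}H(x-x^*)\quad\text{whenever } \|x\|=r. \tag{2.1}$$

Every vector not perpendicular to $x^*$ is a multiple of a chord $x-x^*$, so $H$ is positive semidefinite by continuity. It follows from (2.1) that the solution set is

$$\mathcal S^*=\{x: Hx=b,\ \|x\|=r\}.$$

In particular, all solutions share the multiplier $\mu^*$, and (2.1) holds for each of them. We write $f^*$ for the optimal cost.

Let $H^\dagger$ be the pseudoinverse of $H$. The hypothesis of the convergence theorem is that

$$\text{either } H \text{ is positive definite, or } H \text{ is singular and } \|H^\dagger b\|<r. \tag{2.2}$$

To match this with [2], let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $\phi_i$. The second alternative says that $\mu^*=-\lambda_1$ and $\sum_{\lambda_i>\lambda_1}(b^{\mathsf T}\phi_i)^2/(\lambda_i-\lambda_1)^2<r^2$, which is the strict inequality assumed there.

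Set $\delta=r$ under the first alternative and $\delta=(r^2-\|H^\dagger b\|^2)^{1/2}$ under the second. Let $\sigma$ be the smallest positive eigenvalue of $H$ (take $\sigma=1$ if $H=0$), and define

$$\alpha=\frac{\sigma\delta^2}{4r^2}>0.$$

**Lemma 2.1.** *Assume* (2.2). *Let $\|x\|=r$, let $x^*$ be a point of $\mathcal S^*$ nearest $x$, and put*

$$\mathcal W=\operatorname{range}(H)+\operatorname{span}(x^*).$$

*Then $x\in\mathcal W$, and the inequality*

$$w^{\mathsf T}Hw\ge\alpha\|w\|^2 \tag{2.3}$$

*holds*

(a) *for $w=x-x^*$;*

(b) *for every $w\in\mathcal W$ perpendicular to $x$, provided that $\|x-x^*\|\le\delta/2$.*

*Proof.* If $H$ is positive definite, then $\mathcal W=\mathbf R^n$, and (2.3) holds for all $w$ since $\alpha\le\sigma$. Otherwise, let $P$ and $Q=I-P$ be the orthogonal projections onto the null space and the range of $H$. The solutions are the vectors $H^\dagger b+v$ with $Hv=0$ and $\|v\|=\delta$. A nearest one maximizes $v^{\mathsf T}Px$, so $Px=\kappa Px^*$ for some $\kappa\ge0$. Thus $x-\kappa x^*\in\operatorname{range}(H)$, and $x\in\mathcal W$.

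Suppose that $u,w\in\mathcal W$ are perpendicular. Since $Pu$ and $Pw$ are both multiples of $Px^*$,

$$\|Pu\|\,\|Pw\|=|(Pu)^{\mathsf T}Pw|=|(Qu)^{\mathsf T}Qw|\le\|Qu\|\,\|Qw\|.$$

Squaring and adding $\|Pu\|^2\|Qw\|^2$ to each side gives

$$\|Pu\|\,\|w\|\le\|u\|\,\|Qw\|. \tag{2.4}$$

In case (a), take $u=x+x^*$, for which $\|Pu\|=(1+\kappa)\delta\ge\delta$. In case (b), take $u=2x$, for which $\|Pu\|\ge2(\delta-\|x-x^*\|)\ge\delta$. In each case $u$ is perpendicular to $w$ and $\|u\|\le2r$. Hence (2.4) gives $\delta\|w\|\le2r\|Qw\|$, and $w^{\mathsf T}Hw\ge\sigma\|Qw\|^2\ge\alpha\|w\|^2$. ∎

By (2.1) and part (a), hypothesis (2.2) implies that

$$f(x)-f^*\ge\alpha\operatorname{dist}(x,\mathcal S^*)^2\quad\text{whenever } \|x\|=r. \tag{2.5}$$

## 3. The subspace iteration; local convergence.

Let $x_k$ be a point on the sphere, and let $\mu_k$ be any estimate of $\mu^*$. The SQP iterate is $x_{\rm SQP}=x_k+z$, where

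$$(A+\mu_kI)z+\nu x_k=b-(A+\mu_kI)x_k,\qquad x_k^{\mathsf T}z=0. \tag{3.1}$$

As in [2], if this system is singular, then $(z,\nu)$ is its least squares solution of minimum norm. Given a subspace $\mathcal S_k$, SSM takes $x_{k+1}$ to be a solution of

$$\text{minimize } f(x)\quad\text{subject to } \|x\|=r,\quad x\in\mathcal S_k, \tag{3.2}$$

and it updates the multiplier by

$$\mu_{k+1}=\rho(x_{k+1}),\quad\text{where } \rho(x)=x^{\mathsf T}(b-Ax)/r^2. \tag{3.3}$$

The following is [2, Theorem 3.1], with constants supplied.

**Theorem 3.1.** *Assume* (2.2). *Let $\eta=\frac12\min\{\alpha,\delta\}$, and let $C$ be any positive number with*

$$C\ge\frac{2\|H\|^{1/2}}{\alpha^{3/2}}\left(1+\frac{\|b\|}{r^2}\right)\left(1+\frac{\|H\|}{r}\right).$$

*Suppose that*

$$\|x_k\|=r\quad\text{and}\quad|\mu_k-\mu^*|+\operatorname{dist}(x_k,\mathcal S^*)\le\eta. \tag{3.4}$$

*Then for every subspace $\mathcal S_k$ containing $x_{\rm SQP}$ and every solution $x_{k+1}$ of* (3.2), *with $\mu_{k+1}$ defined by* (3.3), *we have*

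$$\operatorname{dist}(x_{k+1},\mathcal S^*)+|\mu_{k+1}-\mu^*|\le C\big(\operatorname{dist}(x_k,\mathcal S^*)^2+|\mu_k-\mu^*|^2\big).$$

Throughout the proof, $x^*$ is a solution nearest $x_k$, and

$$d=\|x_k-x^*\|,\qquad t=\mu_k-\mu^*,\qquad M=A+\mu_kI=H+tI.$$

### 3.1. The SQP iterate.

We first show that normalizing the SQP iterate produces an accurate feasible point.

**Lemma 3.2.** *If* (2.2) *and* (3.4) *hold, then $x_{\rm SQP}\ne0$, and $p=r\,x_{\rm SQP}/\|x_{\rm SQP}\|$ satisfies*

$$\|p-x^*\|\le\frac2\alpha\left(2|t|d+\frac{\|b\|}{r^2}d^2\right). \tag{3.5}$$

*Proof.* Apply Lemma 2.1 with $x=x_k$. Since $d\le\delta/2$ and $|t|\le\alpha/2$, part (b) gives

$$w^{\mathsf T}Mw\ge\frac\alpha2\|w\|^2\quad\text{for all } w\in\mathcal W \text{ with } x_k^{\mathsf T}w=0. \tag{3.6}$$

The space $\mathcal W$ contains $b$ and $x_k$. Since it also contains the range of $H$, it is invariant under $M$, and $M=tI$ on $\mathcal W^\perp$. Write $z=z_1+z_2$ with $z_1\in\mathcal W$ and $z_2\in\mathcal W^\perp$. Then (3.1) splits into the equation $tz_2=0$ and the system (3.1) for $(z_1,\nu)$, which is square on $\mathcal W\times\mathbf R$. The latter system is nonsingular: a solution of its homogeneous version has $x_k^{\mathsf T}z_1=0$ and $z_1^{\mathsf T}Mz_1=0$, so $z_1=0$ by (3.6), and then $\nu=0$. Hence (3.1) is solvable, and its solution of minimum norm has $z_2=0$. Whether or not $t$ vanishes, we conclude that

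$$x_{\rm SQP}\in\mathcal W,\qquad Mx_{\rm SQP}=b-\nu x_k,\qquad x_k^{\mathsf T}x_{\rm SQP}=r^2. \tag{3.7}$$

Now scale $x^*$ so that it too lies in the tangent plane at $x_k$. Since $x_k^{\mathsf T}x^*=r^2-d^2/2$ and $d\le r$, the factor $\gamma=r^2/(x_k^{\mathsf T}x^*)$ satisfies

$$1\le\gamma\le2\quad\text{and}\quad\gamma-1=\frac{\gamma d^2}{2r^2}\le\frac{d^2}{r^2}.$$

The vector $w=x_{\rm SQP}-\gamma x^*$ lies in $\mathcal W$ and is perpendicular to $x_k$. From (3.7) and the relation $Mx^*=b+tx^*$, we obtain

$$w^{\mathsf T}Mw=(1-\gamma)\,w^{\mathsf T}b+\gamma t\,w^{\mathsf T}(x_k-x^*)\le\left(\frac{\|b\|}{r^2}d^2+2|t|d\right)\|w\|.$$

By (3.6), $\|w\|$ is at most the right side of (3.5). Finally, the last equation in (3.7) shows that $s=\|x_{\rm SQP}\|/r\ge1$, so

$$\|w\|^2=\|sp-\gamma x^*\|^2=r^2(s-\gamma)^2+s\gamma\|p-x^*\|^2\ge\|p-x^*\|^2.\qquad∎$$

### 3.2. The subspace iterate.

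It remains to compare $x_{k+1}$ with $p$.

*Proof of Theorem* 3.1. Since $p$ is feasible in (3.2), relations (2.5) and (2.1) give

$$\alpha\operatorname{dist}(x_{k+1},\mathcal S^*)^2\le f(x_{k+1})-f^*\le f(p)-f^*\le\|H\|\,\|p-x^*\|^2.$$

Hence, by Lemma 3.2,

$$\operatorname{dist}(x_{k+1},\mathcal S^*)\le\frac{2\|H\|^{1/2}}{\alpha^{3/2}}\left(2|t|d+\frac{\|b\|}{r^2}d^2\right). \tag{3.8}$$

For any $x$ on the sphere and any $\bar x\in\mathcal S^*$, substituting $b=H\bar x$ in (3.3) gives

$$\rho(x)-\mu^*=x^{\mathsf T}H(\bar x-x)/r^2. \tag{3.9}$$

Therefore $|\mu_{k+1}-\mu^*|\le(\|H\|/r)\operatorname{dist}(x_{k+1},\mathcal S^*)$. The theorem follows from this bound, (3.8), and the inequality $2|t|d\le t^2+d^2$. ∎

*Remark.* The sharper estimates stated in [2] for the eigenvalue problem also follow. If $b=0$, then (2.2) holds, and (3.8) reduces to $\operatorname{dist}(x_{k+1},\mathcal S^*)=O(|t|d)$. Since $H\bar x=0$, (3.9) gives $|\rho(x)-\mu^*|\le\|H\|\operatorname{dist}(x,\mathcal S^*)^2/r^2$. Thus when $\mu_k=\rho(x_k)$, we have $\operatorname{dist}(x_{k+1},\mathcal S^*)=O(d^3)$ and $|\mu_{k+1}-\mu^*|=O(d^6)$.

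### 3.3. The borderline case.

Hypothesis (2.2) excludes only the case in which $H$ is singular and $\|H^\dagger b\|=r$, called nondegenerate-degenerate in [2]. To see that the hypothesis cannot be dropped, take

$$r=1,\qquad A=\operatorname{diag}(0,1),\qquad b=(0,1)^{\mathsf T}.$$

The unique solution is $x^*=b$, with $\mu^*=-\lambda_1=0$. Let $x_k=(\sin\theta,\cos\theta)^{\mathsf T}$ with $0<\theta<\pi/2$, and let $\mu_k\ge0$. Solving (3.1) gives $z=-\zeta(\cos\theta,-\sin\theta)^{\mathsf T}$, where

$$0<\zeta=\frac{\sin\theta\,(1-\cos\theta)}{\sin^2\theta+\mu_k}\le\tan\frac\theta2.$$

The angle between $x_{\rm SQP}$ and $x^*$ is therefore $\theta-\arctan\zeta\in[\theta/2,\theta)$. If $\mathcal S_k=\operatorname{span}(x_{\rm SQP})$, then $x_{k+1}=x_{\rm SQP}/\|x_{\rm SQP}\|$ because $b^{\mathsf T}x_{\rm SQP}>0$. Consequently,

$$\|x_{k+1}-x^*\|\ge2\sin\frac\theta4\ge\sin\frac\theta2=\frac12\|x_k-x^*\|.$$

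Letting $\theta\to0$ with $\mu_k=O(\theta)$ rules out a quadratic estimate.

For this borderline case, a separate result [2, Lemma 3.4] asserts a quadratic estimate for every subspace containing $x_{\rm SQP}$ when $\mu_k=-\lambda_1+\|b-(A+\rho(x_k)I)x_k\|$. In the example, this choice is $\mu_k=\sin\theta\,(1-\cos\theta)$, so that lemma does not hold as stated. Its proof reuses [2, (3.30)], where the square root of $\delta^2+O(\epsilon^2)$ is taken to be $\delta+O(\epsilon^2)$, a step that requires $\delta>0$. The example does not affect Theorem 3.1, and it says nothing about the larger subspaces used in the implementation in [2].
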